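# Two-Fund Separation and the Least Sensitive Robust Allocation in Large Markets

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

Kim and Boyd showed that an investor who maximizes worst-case quadratic utility over a convex uncertainty set holds only cash and the robust tangency portfolio. The uncertainty set is itself an estimate, so we ask how much less sensitive to it an allocation can be made by giving up a fraction $\epsilon$ of worst-case utility. We consider all rules that map an uncertainty set to an allocation. We assume a lower bound on the covariances, a bound on the gross exposure of the robust optimum, and that all long-only portfolios are admissible. In normalized units, an entrywise perturbation of size $\delta\le1$ can move the robust optimum by $\sqrt{2\delta}$ in Euclidean distance. We find the best factor by which a rule can reduce this quantity, in the limit of many assets. When means and covariances range over separate sets, the factor is $1-\sqrt\epsilon$, and it is attained by holding the same fund with more cash. When they are jointly uncertain, the factor is $\sqrt{(1-\epsilon)u}$, where $u\in(0,1)$ solves $ue^{1-u}=1-\epsilon$. In this case two-fund rules achieve only $1-\epsilon$, so they are strictly suboptimal for every $\epsilon\in(0,1)$. The better rule is obtained by an existence argument.

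## 1 Introduction

By Tobin's separation theorem [15], mean-variance investors who agree on the return statistics all hold the same portfolio of risky assets, and differ only in how much cash they keep. Kim and Boyd [10] proved that this remains true when the statistics are known only to lie in a compact convex set and investors maximize worst-case utility. The common fund is then the robust tangency portfolio (TP), which maximizes the worst-case Sharpe ratio. Their theorem allows the uncertainty in the means to be coupled with the uncertainty in the covariances.

The usual motive for the worst-case approach [9, 10, 16] is that classical allocations are sensitive to their inputs [4]. A robust allocation has an input too, namely the uncertainty set, and two analysts will seldom specify exactly the same one. An investor may be willing to give up some worst-case utility for an allocation that depends less on this choice. We study how much she can gain, and whether she should still hold the robust TP.

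Dependence on the uncertainty set has been examined from several directions. Moazeni, Coleman, and Li [12] regularize the set to stabilize robust trade execution. Chan and Mar [6] prove Lipschitz continuity of the optimal value, and of the set of approximate solutions, in robust linear optimization. Rocca [13] treats robust multiobjective and mean-variance problems. For exact solutions of strongly concave problems, a square-root perturbation bound is classical [2]. These results concern particular solutions or solution sets. Limits that apply to whole classes of procedures are known for other problems, including soft-max functions [8], first-order optimization [1], and statistical estimation [5]. To our knowledge, the optimal trade-off for robust asset allocation has not been determined.

We determine it, with exact constants, as the number of assets grows. Under the assumptions and normalization of Section 2, a perturbation of size $\delta\le 1$ moves the robust optimal allocation by at most $\sqrt{2\delta}$. For rules that lose at most a fraction $\epsilon$ of worst-case utility, the smallest possible multiple of $\sqrt{2\delta}$ has the following limit.

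| uncertainty in means and covariances | robust TP and cash only | all rules |
|---|---|---|
| separable | $1-\sqrt\epsilon$ | $1-\sqrt\epsilon$ |
| joint | $1-\epsilon$ | $\sqrt{(1-\epsilon)u}$ |

Here $u\in(0,1)$ solves $ue^{1-u}=1-\epsilon$. In the separable case, no change of fund improves on the Kim–Boyd portfolio in the limit. In the joint case, a change of fund does improve on it.

The proofs borrow two ideas from metric geometry. The lower bounds for general rules use inequalities on discrete cubes, in the manner of Enflo [7]. The upper bound for joint uncertainty adapts Ball's use of duality and reversible Markov chains in the Lipschitz extension problem [3].

Section 2 reviews robust allocation and fixes the units. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. The proofs are in Appendix A.

## 2 Two-fund separation in robust asset allocation

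### 2.1 Worst-case utility

There are $n\ge2$ risky assets, with mean excess return $\mu\in\mathbf R^n$ and covariance $\Sigma$. The vector $x\in\mathbf R^n$ gives the risky holdings, and the remainder $1-\mathbf 1^Tx$ is held in the risk-free asset.

The admissible funds form a compact convex set $\mathcal W\subseteq\{w\mid \mathbf 1^Tw=1\}$. We assume that it contains every long-only fund. The admissible holdings are
$$\mathcal X=\{\lambda w\mid \lambda\ge0,\ w\in\mathcal W\}.$$
(The proofs use only that $\mathcal X$ is a closed convex cone containing $\mathbf R^n_+$.)

An investor with risk aversion $\gamma>0$ has quadratic utility
$$U(x,\mu,\Sigma)=\mu^Tx-\frac\gamma2x^T\Sigma x,$$
measured relative to holding cash only. An *uncertainty set* $\mathcal U$ is a nonempty compact convex set of pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite. It is *separable* if it is the product of a set of means and a set of covariances. The worst-case utility
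$$U(x,\mathcal U)=\min_{(\mu,\Sigma)\in\mathcal U}U(x,\mu,\Sigma)$$
has a unique maximizer $x^\star(\mathcal U)$ on $\mathcal X$. We denote the maximum by $U^\star(\mathcal U)$.

If some admissible fund has a positive worst-case mean excess return, then $x^\star(\mathcal U)$ is a positive multiple of the robust TP, whatever the value of $\gamma$ [10, Proposition 5]. We use this fact only to interpret the results.

### 2.2 Units and distances

We consider uncertainty sets whose covariances satisfy $\Sigma\succeq\sigma^2I$ and whose optimal gross exposure $\|x^\star\|_1$ is at most $\ell$. The change of variables
$$x\mapsto x/\ell,\qquad \mu\mapsto n\mu/(\gamma\sigma^2\ell),\qquad \Sigma\mapsto n\Sigma/\sigma^2$$
multiplies utility by a positive constant and reduces the problem to the case
$$\gamma=1,\qquad \ell=1,\qquad \sigma^2=n.$$
We use these units throughout. We call $\mathcal U$ *regular* if
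$$\Sigma\succeq nI\ \text{ for all }(\mu,\Sigma)\in\mathcal U,\qquad 0<\|x^\star(\mathcal U)\|_1\le1.$$

Holdings are compared in the Euclidean norm given by
$$\langle x,y\rangle=n\,x^Ty,\qquad \|x\|=\langle x,x\rangle^{1/2}.$$
The equally weighted fund has norm one, and $\|x\|_1\le\|x\|$.

The distance between $(\mu,\Sigma)$ and $(\mu',\Sigma')$ is
$$\max_i|\mu_i-\mu'_i|+\tfrac12\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|.$$
We write $d(\mathcal U,\mathcal U')$ for the associated Hausdorff distance. Thus $d(\mathcal U,\mathcal U')\le\delta$ means that each model in either set is within $\delta$ of a model in the other. It follows that
$$|U(x,\mathcal U)-U(x,\mathcal U')|\le d(\mathcal U,\mathcal U')\quad\text{whenever }\|x\|_1\le1. \tag{1}$$

### 2.3 Sensitivity of the robust optimal allocation

For regular $\mathcal U$, the function
$$G(x,\mathcal U)=U(x,\mathcal U)+\tfrac12\|x\|^2 \tag{2}$$
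is a minimum of concave functions of $x$. It is therefore concave, and it vanishes at $x=0$. In particular, $U(\cdot,\mathcal U)$ is strongly concave, and
$$U(x,\mathcal U)\le U^\star(\mathcal U)-\tfrac12\|x-x^\star(\mathcal U)\|^2,\qquad x\in\mathcal X.$$

Let $x=x^\star(\mathcal U)$ and $x'=x^\star(\mathcal U')$ for two regular sets. We apply the last inequality to each set, add, and use (1). This gives the classical square-root estimate
$$\|x-x'\|^2\le \big[U(x,\mathcal U)-U(x,\mathcal U')\big]-\big[U(x',\mathcal U)-U(x',\mathcal U')\big]\le2\,d(\mathcal U,\mathcal U'). \tag{3}$$

If both sets are singletons, the middle expression equals
$$(x-x')^T\Big(\mu-\mu'-\tfrac12(\Sigma-\Sigma')(x+x')\Big),$$
which is at most $2d(\mathcal U,\mathcal U')\|x-x'\|_1$. In our units, then, a perturbation of size $\delta$ moves the classical allocation by at most $2\delta$, for every $n$. The square roots in the lower bounds below are caused by the worst-case criterion.

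## 3 Two-fund separation under aversion to sensitivity

### 3.1 Allocation rules

A *rule* on a class of regular sets is any map $y$ from that class to $\mathcal X$. It need not be continuous or computable. The rule is *$\epsilon$-optimal* if
$$U(y(\mathcal U),\mathcal U)\ge(1-\epsilon)\,U^\star(\mathcal U)$$
for every $\mathcal U$ in the class. Its *sensitivity* at scale $\delta$ is
$$\omega_y(\delta)=\sup\{\|y(\mathcal U)-y(\mathcal U')\|\mid d(\mathcal U,\mathcal U')\le\delta\},$$
where both sets range over the class.

A *two-fund rule* has the form $y(\mathcal U)=\lambda(\mathcal U)\,x^\star(\mathcal U)$ with $\lambda(\mathcal U)\ge0$. It holds the robust TP and cash, in proportions that may depend on $\mathcal U$ in any way. An investor with $\epsilon=0$ must hold $x^\star$. Hence the robust TP is the only candidate for a fund shared by investors with all tolerances $\epsilon$.

### 3.2 Separable uncertainty

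**Proposition 1** (Near optimality of a two-fund rule)**.** *Let $n\ge2$, $0<\delta\le1$, and $0\le\epsilon<1$. On the class of separable regular sets, the following hold.*

- *The rule $y=(1-\sqrt\epsilon)x^\star$ is $\epsilon$-optimal, and $\omega_y(\delta)\le(1-\sqrt\epsilon)\sqrt{2\delta}$.*
- *Every $\epsilon$-optimal rule $y$ satisfies*
$$\omega_y(\delta)\ge(1-\sqrt\epsilon)\sqrt{2\delta}-3\sqrt{2\epsilon/n}.$$

The proof is in Appendix A.2. The lower bound uses only sets in which the covariance is known to be $nI$.

For fixed $\epsilon$, the ratio of the two bounds tends to one as $n\delta\to\infty$. In that regime, regularization, smoothing, and shrinkage toward equal weights cannot give a smaller worst-case sensitivity, to leading order, than holding more cash. Moreover, no fixed tolerance $\epsilon<1$ restores the classical bound of order $\delta$ uniformly in $n$.

### 3.3 Joint uncertainty

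When means and covariances are coupled, the worst-case model for a fund depends on its leverage. An investor who reduces her leverage can face a new worst case, with a lower mean and a lower variance. Moving into cash then has a first-order cost.

**Proposition 2** (The best two-fund rule)**.** *Let $n\ge2$, $0<\delta\le1$, and $0<\epsilon<1$.*

- *On the class of all regular sets, the smallest sensitivity of an $\epsilon$-optimal two-fund rule is exactly $(1-\epsilon)\sqrt{2\delta}$. It is attained by $y=(1-\epsilon)x^\star$.*
- *Let $\epsilon<\nu\le1$, and consider the regular sets in which any two covariances satisfy $\Sigma\succeq(1-\nu)\Sigma'$. On this class, every $\epsilon$-optimal two-fund rule has $\omega_y(\delta)\ge(1-\epsilon/\nu)\sqrt{2\delta}$.*

The proof is in Appendix A.3.

We now allow the fund to change. The function $ue^{1-u}$ increases from $0$ to $1$ on $[0,1]$. For $0<\epsilon<1$ we can therefore define $u\in(0,1)$ and $c(\epsilon)$ by
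$$ue^{1-u}=1-\epsilon,\qquad c(\epsilon)=\sqrt{(1-\epsilon)u}. \tag{4}$$
Our main result identifies $c(\epsilon)$ as the optimal constant.

**Proposition 3** (The least sensitive rule)**.** *Let $0<\epsilon<1$. On the class of all regular sets, the following hold.*

- *For every $n\ge2$ there is an $\epsilon$-optimal rule $y$ such that*
$$\omega_y(\delta)\le c(\epsilon)\sqrt{2\delta}\quad\text{for all }\delta>0.$$
- *For each $n$, let $y_n$ be any $\epsilon$-optimal rule for $n$ assets. Then, for every fixed $\delta>0$,*
$$\liminf_{n\to\infty}\ \omega_{y_n}(\delta)\ge c(\epsilon)\sqrt{2\delta}.$$

The two parts are proved in Appendices A.4 and A.5. For a finite list of uncertainty sets, allocations that meet the first bound solve the convex feasibility problem (7) below. The rule on the whole class is obtained by compactness, and we do not have a formula for it.

Since $u<ue^{1-u}=1-\epsilon$, we have
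$$c(\epsilon)<1-\epsilon.$$
On the class of all regular sets, two-fund rules are therefore strictly suboptimal for every $n\ge2$, $0<\delta\le1$, and $0<\epsilon<1$.

Expanding (4) at $u=1$ gives
$$c(\epsilon)=1-\sqrt{\epsilon/2}+O(\epsilon).$$
A small loss $\epsilon$ thus buys a relative reduction in sensitivity of order $\sqrt\epsilon$, while a two-fund rule obtains only $\epsilon$. By the second part of Proposition 2, this does not require widely varying covariances. For any fixed $\nu>0$, two-fund rules are suboptimal on the smaller class once $\epsilon$ is small enough.

## 4 Numerical example

### 4.1 A family of uncertainty sets

We give an instance of the construction behind Proposition 1. There are $n=10{,}000$ assets, in $1{,}000$ sectors of ten, and $\Sigma=nI$. A *selection* $t$ names one asset in each sector. Let $H(s,t)$ be the number of sectors in which two selections differ.

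The set $\mathcal U_t$ is the convex hull of one scenario for each selection $s$. In scenario $s$, the assets named by $s$ have mean $10+0.01H(s,t)$, and all others have mean $0.01H(s,t)$. The robust optimal allocation $x_t$ puts equal weight on the assets named by $t$. Its utility is $5$ in every scenario.

If $t$ and $t'$ differ in one sector, then
$$d(\mathcal U_t,\mathcal U_{t'})\le0.01,\qquad \|x_t-x_{t'}\|=\sqrt{0.02}\approx0.1414.$$
The classical allocation moves by at most $0.02$ under a perturbation of this size.

Take $\epsilon=1\%$. A single pair of neighboring sets poses no difficulty, since using $x_t$ for both loses at most $0.2\%$ of utility. Such choices cannot be made consistently across all selections. By inequality (6) below, every $1\%$-optimal rule moves by at least $0.1265$ between some pair of neighbors. The rule $0.9x^\star$ moves by at most $0.1273$.

### 4.2 Comparison of the constants

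Table 1 evaluates the constants in Propositions 1–3.

| loss $\epsilon$ | separable, all rules | joint, all rules | joint, two-fund rules |
|---|---|---|---|
| 0.01 | 0.900 | 0.925 | 0.990 |
| 0.05 | 0.776 | 0.823 | 0.950 |
| 0.10 | 0.684 | 0.740 | 0.900 |
| 0.25 | 0.500 | 0.561 | 0.750 |
| 0.50 | 0.293 | 0.341 | 0.500 |

Table 1: Smallest sensitivity as a multiple of $\sqrt{2\delta}$, in the limit $n\to\infty$.

In this limit, reducing sensitivity by a tenth costs $1\%$ of worst-case utility under separable uncertainty. Under joint uncertainty it costs about $1.7\%$ with the best rule, and $10\%$ with the best two-fund rule.

## 5 Conclusions

We have found the exact large-market trade-off between worst-case quadratic utility and sensitivity to a regular uncertainty set. Under separable uncertainty, an investor who dislikes sensitivity can keep the robust TP and hold more cash, at a loss that vanishes as the market grows. Under joint uncertainty, a rule that always holds the robust TP is strictly more sensitive than necessary.

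The constants refer to the distances in Section 2.2, and the lower bounds concern rules that depend only on the current uncertainty set. They do not cover a dynamic policy that also uses previous holdings, such as a no-trade band. We leave open the rate of convergence in Proposition 3, and whether its constant is attained by a rule that can be computed efficiently from $\mathcal U$ alone.

## References

[1] K. Ahn, P. Jain, Z. Ji, S. Kale, P. Netrapalli, and G. Shamir. Reproducibility in optimization: Theoretical framework and limits. arXiv:2202.04598, 2022.

[2] H. Attouch and R. Wets. Quantitative stability of variational systems II. A framework for nonlinear conditioning. *SIAM Journal on Optimization*, 3(2):359–381, 1993.

[3] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2(2):137–172, 1992.

[4] M. Best and R. Grauer. On the sensitivity of mean-variance-efficient portfolios to changes in asset means: Some analytical and computational results. *Review of Financial Studies*, 4(2):315–342, 1991.

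[5] A. Chakraborty, Y. Luo, and R. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[6] T. Chan and P. Mar. Stability and continuity in robust linear and linear semi-infinite optimization. arXiv:1509.06640, 2015.

[7] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8:103–105, 1969.

[8] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.

[9] D. Goldfarb and G. Iyengar. Robust portfolio selection problems. *Mathematics of Operations Research*, 28(1):1–38, 2003.

[10] S.-J. Kim and S. Boyd. Two-fund separation under model mis-specification. Working paper, Stanford University, January 2008.

[11] E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40:837–842, 1934.

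[12] S. Moazeni, T. Coleman, and Y. Li. Regularized robust optimization: The optimal portfolio execution case. *Computational Optimization and Applications*, 55:341–377, 2013.

[13] M. Rocca. Sensitivity to uncertainty and scalarization in robust multiobjective optimization: An overview with application to mean-variance portfolio optimization. *Annals of Operations Research*, 2022. doi:10.1007/s10479-022-04951-6.

[14] J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14(2):753–758, 1986.

[15] J. Tobin. Liquidity preference as behavior towards risk. *Review of Economic Studies*, 25:65–86, 1958.

[16] R. Tütüncü and M. Koenig. Robust asset allocation. *Annals of Operations Research*, 132:157–187, 2004.

## A Proofs

### A.1 Uncertainty sets with prescribed optimal allocations

All three lower bounds use the following construction, which is modeled on McShane's extension formula [11].

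**Lemma 1.** *Let $(T,\rho)$ be a finite metric space and let $V>0$. For each $t\in T$, let $x_t\in\mathbf R^n_+$ satisfy $\mathbf 1^Tx_t=1$, and let $\mathcal V_t$ be a finite set of models with $\Sigma\succeq nI$. Suppose that*

*(i) $U(x_t,\mu,\Sigma)\ge V-\rho(s,t)$ for all $s,t\in T$ and $(\mu,\Sigma)\in\mathcal V_s$;*

*(ii) each $\mathcal V_t$ contains a model with $\mu=\Sigma x_t$ and $x_t^T\Sigma x_t=2V$.*

*Then the sets*
$$\mathcal U_t=\operatorname{conv}\{(\mu+\rho(s,t)\mathbf 1,\ \Sigma)\mid s\in T,\ (\mu,\Sigma)\in\mathcal V_s\}$$
*are regular and satisfy*
$$\mathcal V_t\subseteq\mathcal U_t,\qquad x^\star(\mathcal U_t)=x_t,\qquad U^\star(\mathcal U_t)=V,\qquad d(\mathcal U_t,\mathcal U_{t'})\le\rho(t,t').$$

*Proof.* Taking $s=t$ gives the inclusion. Utility is affine in the model and $\mathbf 1^Tx_t=1$, so (i) gives $U(x_t,\mathcal U_t)\ge V$. Under the model in (ii), no vector of holdings has utility greater than $V$. Hence $x_t$ is optimal with value $V$, and $\mathcal U_t$ is regular.

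Corresponding generators of $\mathcal U_t$ and $\mathcal U_{t'}$ are at distance $|\rho(s,t)-\rho(s,t')|\le\rho(t,t')$. The same bound holds for corresponding convex combinations. ∎

Below, $H$ denotes Hamming distance. For $\kappa\ge0$ we write
$$A_t(\kappa)=\big(nx_t+\kappa\mathbf 1,\ nI+\kappa\mathbf 1\mathbf 1^T\big).$$
In each application, $\|x_t\|^2$ has the same value $R$ for all $t$, and we take $V=(R+\kappa)/2$. Then $A_t(\kappa)$ satisfies (ii), and
$$U(x_t,A_s(\kappa))=V-R+\langle x_s,x_t\rangle. \tag{5}$$

### A.2 Proof of Proposition 1

**Upper bound.** If $\mathcal U$ is separable, then for $\lambda\ge0$,
$$U(\lambda x^\star,\mathcal U)=\lambda a-\tfrac12\lambda^2v,$$
where $a$ is the smallest mean and $v$ the largest variance of $x^\star$. The maximum is at $\lambda=1$, so $a=v=2U^\star$. Therefore
$$U(\lambda x^\star,\mathcal U)=\big(1-(1-\lambda)^2\big)U^\star.$$
The choice $\lambda=1-\sqrt\epsilon$ is $\epsilon$-optimal, and (3) bounds its sensitivity.

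**Lower bound.** Put
$$h=\sqrt{n\delta},\qquad q=\max\{2,\lceil h\rceil\}\le n,\qquad k=\lfloor n/q\rfloor.$$
Arrange $kq$ of the assets into $k$ sectors of size $q$. Let $e_{ja}$ be the unit vector of asset $a$ in sector $j$, and let $e_j=\sum_ae_{ja}$. For $t\in T=\{1,\ldots,q\}^k$, define
$$x_t=\frac1n\Big(\mathbf 1+h\sum_{j=1}^k\big(e_{jt_j}-e_j/q\big)\Big).$$
Its entries sum to one, and they are nonnegative because $h\le q$. With $r^2=k\delta(1-1/q)$ and $R=1+r^2$, direct calculation gives
$$\langle x_s,x_t\rangle=R-\delta H(s,t).$$
By (5), Lemma 1 applies with $\rho=\delta H$, $\mathcal V_t=\{A_t(0)\}$, and $V=R/2$. The resulting sets have the single covariance $nI$, so they are separable.

Let $y$ be $\epsilon$-optimal, and write $y_t=y(\mathcal U_t)$. Since $A_t(0)\in\mathcal U_t$,
$$(1-\epsilon)V\le U(y_t,A_t(0))=V-\tfrac12\|y_t-x_t\|^2.$$
Thus $\|y_t-x_t\|^2\le\epsilon R$.

Let $t$ be uniform on $T$, and define the seminorm $\operatorname{sd}(f)=(\mathbf E\|f_t-\mathbf Ef_t\|^2)^{1/2}$. The Efron–Stein inequality [14], applied to each coordinate of $f$, states that
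$$\operatorname{sd}(f)^2\le\frac12\sum_{j=1}^k\mathbf E\|f_t-f_{t^{(j)}}\|^2,$$
where $t^{(j)}$ is obtained by independently resampling $t_j$. Resampling changes $t$ with probability $1-1/q$, and it moves $\mathcal U_t$ by at most $\delta$. Hence
$$\operatorname{sd}(y)^2\le\frac k2\Big(1-\frac1q\Big)\omega_y(\delta)^2=\frac{r^2\omega_y(\delta)^2}{2\delta}.$$
Since $\mathbf Ex_t=\mathbf 1/n$, we also have
$$r=\operatorname{sd}(x)\le\operatorname{sd}(y)+\operatorname{sd}(x-y)\le\operatorname{sd}(y)+\sqrt{\epsilon R}.$$
Combining these gives
$$\omega_y(\delta)\ge\Big(1-\sqrt{\epsilon(1+r^{-2})}\Big)\sqrt{2\delta}. \tag{6}$$

It remains to check that $\sqrt{1+r^{-2}}\le1+3/h$.

- If $h\le2$, then $q=2$ and $k\ge n/3$. So $r^2\ge h^2/6$, and $\sqrt{1+r^{-2}}\le1+\sqrt6/h$.
- If $h>2$, then $3\le q\le3h/2$ and $k\ge n/(2q)$. So $r^2\ge2h/9$, and $\sqrt{1+r^{-2}}\le1+9/(4h)$.

Substituting into (6), with $h=\sqrt{n\delta}$, proves the claim. ∎

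### A.3 Proof of Proposition 2

Worst-case utility is concave and vanishes at zero, so $(1-\epsilon)x^\star$ is $\epsilon$-optimal. By (3), its sensitivity is at most $(1-\epsilon)\sqrt{2\delta}$. It remains to prove the second assertion, whose case $\nu=1$ gives the matching lower bound in the first.

Let $T=\{1,2\}$ with $\rho(1,2)=\delta$. With $\eta=\sqrt{\delta/(4n)}$, put
$$x_1=(\tfrac12+\eta,\tfrac12-\eta,0,\ldots,0),\qquad x_2=(\tfrac12-\eta,\tfrac12+\eta,0,\ldots,0).$$
These vectors have a common squared norm $R$, and $\langle x_1,x_2\rangle=R-\delta$. For $\kappa>0$, let $\mathcal V_t=\{A_t(\kappa),B_t\}$, where
$$B_t=\big(nx_t+(1-\nu/2)\kappa\mathbf 1,\ nI+(1-\nu)\kappa\mathbf 1\mathbf 1^T\big).$$
The models $A_t(\kappa)$ and $B_t$ give the same utility to any $x$ with $\mathbf 1^Tx=1$. So by (5), Lemma 1 applies with $V=(R+\kappa)/2$. Every covariance in $\mathcal U_t$ is $nI+\kappa'\mathbf 1\mathbf 1^T$ with $(1-\nu)\kappa\le\kappa'\le\kappa$, so $\mathcal U_t$ belongs to the stated class.

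Suppose an $\epsilon$-optimal two-fund rule assigns $\lambda_tx_t$ to $\mathcal U_t$. Then
$$(1-\epsilon)V\le U(\lambda_tx_t,B_t)=V-\frac{\kappa\nu}2(1-\lambda_t)-\frac{R+(1-\nu)\kappa}2(1-\lambda_t)^2.$$
Dropping the last term gives
$$\lambda_t\ge1-\frac\epsilon\nu\Big(1+\frac R\kappa\Big),$$
and the right side is positive for large $\kappa$. Finally,
$$\omega_y(\delta)^2\ge\|\lambda_1x_1-\lambda_2x_2\|^2=R(\lambda_1-\lambda_2)^2+2\delta\lambda_1\lambda_2\ge2\delta\lambda_1\lambda_2.$$
Letting $\kappa\to\infty$ completes the proof. ∎

### A.4 Proof of Proposition 3: existence

Write $b=1-\epsilon$ and $c=c(\epsilon)$, so that $b=ue^{1-u}$ and $c^2=bu$. The set $\mathcal B=\{x\in\mathcal X\mid\|x\|_1\le1\}$ is compact and convex.

**Reduction to finitely many sets.** Take distinct regular sets $\mathcal U_1,\ldots,\mathcal U_N$, with $N\ge2$. Write $x_i=x^\star(\mathcal U_i)$, $U_i^\star=U^\star(\mathcal U_i)$, and $d_{ij}=d(\mathcal U_i,\mathcal U_j)$. We will show that there are $y_1,\ldots,y_N\in\mathcal B$ with
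$$U(y_i,\mathcal U_i)\ge bU_i^\star,\qquad \tfrac12\|y_i-y_j\|^2\le c^2d_{ij}\qquad\text{for all }i,j. \tag{7}$$

This suffices. The space of all maps from regular sets to $\mathcal B$ is compact in the product topology, and each constraint of the form (7) defines a closed subset. If every finite collection of these constraints can be met, then one map meets all of them.

**Duality.** Suppose (7) is infeasible. Each constraint asks that a continuous concave function on $\mathcal B^N$ be nonnegative. By the minimax theorem, some convex combination of these functions is negative everywhere. That is, there are weights $m_i\ge0$ and $a_{ij}=a_{ji}\ge0$ such that
$$\sum_im_i\big(U(y_i,\mathcal U_i)-bU_i^\star\big)+\sum_{i\ne j}a_{ij}\Big(c^2d_{ij}-\tfrac12\|y_i-y_j\|^2\Big)<0 \tag{8}$$
for all $y\in\mathcal B^N$. By compactness, (8) survives a small increase of the weights, so we may take them all positive. Put
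$$\Delta=\sum_{i\ne j}a_{ij}d_{ij}>0.$$
We will find $y$ for which both sums in (8) are nonnegative.

**A reversible Markov chain.** For tuples $f=(f_1,\ldots,f_N)$ of vectors, define
$$(Lf)_i=\frac1{m_i}\sum_{j\ne i}a_{ij}(f_i-f_j),\qquad \langle f,g\rangle_m=\sum_im_i\langle f_i,g_i\rangle.$$
The operator $L$ is self-adjoint for this inner product, and
$$\langle f,Lf\rangle_m=\frac12\sum_{i\ne j}a_{ij}\|f_i-f_j\|^2\ge0.$$
For $\tau\ge0$, the $N\times N$ matrix $P(\tau)=e^{-\tau L}$ is stochastic and satisfies $\sum_im_iP_{ij}(\tau)=m_j$.

Let $\phi(\tau)=\sum_{i,j}m_iP_{ij}(\tau)d_{ij}$. The semigroup property, the invariance of $m$, and the triangle inequality give $\phi(\tau+\tau')\le\phi(\tau)+\phi(\tau')$. Also $\phi(0)=0$ and $\phi'(0)=\Delta$. Hence
$$\phi(\tau)\le\lim_{k\to\infty}k\,\phi(\tau/k)=\tau\Delta. \tag{9}$$

Let $x=(x_1,\ldots,x_N)$. The function $\|x\|_m^2-b\|P(\tau)x\|_m^2$ is continuous and bounded in $\tau$, and it equals $\epsilon\|x\|_m^2>0$ at $\tau=0$. We can therefore fix $\tau>0$ such that, with $P=P(\tau)$,
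$$\|x\|_m^2-b\|Px\|_m^2=2\tau\Delta. \tag{10}$$
Set $y=bPx$. Each $y_i$ is a convex combination of $0,x_1,\ldots,x_N$, so it lies in $\mathcal B$.

**The first sum.** The function $G(\cdot,\mathcal U_i)$ in (2) is concave and vanishes at zero. Together with (1), this gives
$$U(y_i,\mathcal U_i)+\tfrac12\|y_i\|^2\ge b\sum_jP_{ij}\,G(x_j,\mathcal U_i)\ge b\sum_jP_{ij}\Big(U_j^\star-d_{ij}+\tfrac12\|x_j\|^2\Big).$$
Multiply by $m_i$ and sum over $i$. By the invariance of $m$, (9), and (10),
$$\sum_im_i\big(U(y_i,\mathcal U_i)-bU_i^\star\big)\ge\frac b2\Big(\|x\|_m^2-b\|Px\|_m^2-2\tau\Delta\Big)=0.$$

**The second sum.** For $v\ge0$ we have $v+u\le e^{v+u-1}$. Multiplying by $be^{-v}=ue^{1-u-v}$ and rearranging gives
$$b\,ve^{-v}\le u\,(1-be^{-v}).$$
Apply this to each eigenvalue $v$ of $2\tau L$, and sum over the corresponding orthogonal components of $x$. Since $P^2=e^{-2\tau L}$, we obtain
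$$2\tau b\,\langle Px,LPx\rangle_m\le u\big(\|x\|_m^2-b\|Px\|_m^2\big)=2\tau u\Delta.$$
Thus $\langle y,Ly\rangle_m\le bu\Delta=c^2\Delta$, which says that the second sum in (8) is nonnegative.

This contradicts (8), so (7) is feasible. ∎

### A.5 Proof of Proposition 3: lower bound

Put $\beta=e^{(1-u)/2}$. By (4),
$$1-\epsilon=\beta^2u,\qquad c(\epsilon)=\beta u.$$

**The portfolios.** Let $k=\lfloor\log_2n\rfloor$ and $T=\{-1,1\}^k$. Label $2^k$ of the assets by the elements $a\in T$. For $p\in(0,1/2)$, let $\eta=\sqrt{p/(1-p)}<1$. For $t\in T$, let $x_t$ be the Riesz product
$$x_t(a)=2^{-k}\prod_{j=1}^k(1+\eta t_ja_j),$$
with zero weight on the unlabeled assets. Its entries are nonnegative and sum to one. Summing over $a$ one coordinate at a time gives
$$\langle x_s,x_t\rangle=n2^{-k}\prod_{j=1}^k(1+\eta^2s_jt_j)=R\,(1-2p)^{H(s,t)},\qquad R=n2^{-k}(1-p)^{-k}.$$

Choose $p$ so that
$$-R\log(1-2p)=\delta. \tag{11}$$
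This is possible because the left side increases continuously from $0$ to $\infty$ on $(0,1/2)$. With $\rho=\delta H$, we then have
$$\langle x_s,x_t\rangle=Re^{-\rho(s,t)/R}.$$

Now let $n\to\infty$, and note that $1\le n2^{-k}<2$. If $p$ stayed away from zero along a subsequence, the left side of (11) would diverge along it. So $p\to0$. If $kp$ stayed bounded along a subsequence, the left side would tend to zero along it. Hence
$$p\to0,\qquad kp\to\infty,\qquad 2pR\to\delta. \tag{12}$$

**The uncertainty sets.** Let $\kappa=(1-u)R$, so that $V=(2-u)R/2$. Let $\mathcal V_t=\{A_t(\kappa),B_t\}$, where now
$$B_t=(\beta nx_t,\ nI).$$
We check condition (i) of Lemma 1, using $e^z\ge1+z$ and writing $\rho=\rho(s,t)$. By (5),
$$U(x_t,A_s(\kappa))=V-R+Re^{-\rho/R}\ge V-\rho.$$
For the second model,
$$U(x_t,B_s)=Re^{(1-u)/2-\rho/R}-\frac R2\ge R+\frac{(1-u)R}2-\rho-\frac R2=V-\rho.$$
So Lemma 1 applies and gives regular sets $\mathcal U_t$.

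Let $y$ be $\epsilon$-optimal, and write $y_t=y(\mathcal U_t)$. Since $B_t\in\mathcal U_t$,
$$\beta\langle x_t,y_t\rangle-\tfrac12\|y_t\|^2\ge(1-\epsilon)V=\tfrac12\beta^2u(2-u)R.$$
Completing the square gives
$$\|y_t-\beta x_t\|\le\beta(1-u)\sqrt R. \tag{13}$$

**Fourier expansion.** Let $t$ be uniform on $T$. Expand
$$y_t=\sum_{J\subseteq\{1,\ldots,k\}}\hat y_J\prod_{j\in J}t_j,$$
and likewise $x_t$. Let $t^j$ be $t$ with coordinate $j$ reversed. Since $d(\mathcal U_t,\mathcal U_{t^j})\le\delta$, Parseval's identity gives
$$4\sum_J|J|\,\|\hat y_J\|^2=\sum_{j=1}^k\mathbf E\|y_t-y_{t^j}\|^2\le k\,\omega_y(\delta)^2. \tag{14}$$

The coefficients of $x_t$ are $\hat x_J(a)=2^{-k}\eta^{|J|}\prod_{j\in J}a_j$, so
$$\|\hat x_J\|^2=R\,p^{|J|}(1-p)^{k-|J|}.$$
Let $l=kp-(kp)^{2/3}$, which is positive for large $n$. Then $\sum_{|J|\ge l}\|\hat x_J\|^2=R\pi_n$, where $\pi_n$ is the probability that a binomial variable with parameters $k$ and $p$ is at least $l$. By Chebyshev's inequality and (12),
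$$\pi_n\ge1-(kp)^{-1/3}\to1.$$

We apply the triangle inequality to the coefficients with $|J|\ge l$, and bound those of $y-\beta x$ by Parseval's identity and (13). Together with (14), this gives
$$\omega_y(\delta)\sqrt{\frac k{4l}}\ \ge\ \Big(\sum_{|J|\ge l}\|\hat y_J\|^2\Big)^{1/2}\ \ge\ \beta\sqrt{R\pi_n}-\beta(1-u)\sqrt R.$$
Therefore
$$\omega_y(\delta)\ge\beta\big(\sqrt{\pi_n}-1+u\big)\sqrt{4lR/k}.$$
The right side does not depend on the rule. By (12), $4lR/k\to2\delta$, so it tends to $\beta u\sqrt{2\delta}=c(\epsilon)\sqrt{2\delta}$. ∎
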